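# Exact Privacy Accounting for Budget Recycling: A Correction with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budget Recycling Differential Privacy (BR-DP), due to Jiang, Du, Sharma and Yan, redraws noise that falls outside an error bound. Its main theorem expresses the privacy loss distribution as a mixture of two translates of the kernel's loss distribution. This theorem has no proof, simpler or otherwise, because it is false. It fails for every everywhere-positive kernel at every recycling rate in $(0,1)$, and it also fails when read as an upper bound. We prove the correct formula, for every kernel, in three lines. From it we obtain an exact privacy profile and a tight composition theorem for the Gaussian and Laplace kernels. We also determine when the paper's baseline privacy guarantee holds for these kernels. It is false in general, but true for every Gaussian kernel with $\delta\le 1/5$.

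## 1. Introduction

Differential privacy (DP) [3] is usually obtained by adding noise to a query answer, and the noise can exceed what an analyst will tolerate. Jiang et al. [1] proposed to discard such noise with probability $q$ and draw again. The underlying additive mechanism is called the *kernel*.

Their privacy accounting rests on Theorem 1 of [1], which describes the privacy loss distribution (PLD) of the resulting mechanism. Their calibration algorithm and their composition theorem are both derived from it. Its proof expands geometric series in three cases and then mixes the cases with constant weights.

Is there a simpler proof? For the theorem as stated there is none, since a one-line computation refutes it. The corrected theorem does have a simpler proof, based on one observation: recycling multiplies the noise density by a fixed weight, and the normalizing constant cancels from every likelihood ratio.

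The contributions are the following.

1. We derive the exact PLD for any kernel in any dimension, without case analysis or series (Theorem 1).
2. We disprove Theorems 1 and 3 of [1], as identities and as upper bounds. For Gaussian kernels, no other choice of constant weights and shifts gives the PLD (Proposition 2).
3. We prove the baseline guarantee, Theorem 2 of [1], on its exact range of validity for Gaussian and Laplace kernels. We also give its sharp replacement for arbitrary kernels (Theorem 2).
4. We give a valid calibration rule and a tight adaptive composition theorem (Proposition 3 and Theorem 3).

## 2. Preliminaries of Differential Privacy

### 2.1. DP and Accounting Techniques

For probability densities $P,P'$, the *privacy loss* is $V=\log(P(Y)/P'(Y))$ with $Y\sim P$, and its law is the PLD [4], [5]. For real $\epsilon$, put

$$H_\epsilon(P,P')=\int (P-e^\epsilon P')_+=\mathbb E\,(1-e^{\epsilon-V})_+ .$$

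This is the supremum of $P(E)-e^\epsilon P'(E)$ over events $E$. A mechanism is therefore $(\epsilon,\delta)$-DP exactly when $H_\epsilon\le\delta$ for its output densities on every pair of neighboring datasets. If both densities are everywhere positive, we have the standard identity

$$\mathbb E\,e^{-V}=\int P'=1. \tag{1}$$

Write $f_t(x)=f(x-t)$, and similarly for other functions. Adding noise of density $f$ leads to the pairs $(f,f_t)$, where $t$ is a difference of answers on neighboring datasets. For scalar queries, $|t|\le\Delta$, and we assume that the sensitivity $\Delta>0$ is attained. The standard normal distribution function is $\Phi$.

### 2.2. Earlier Work

The closest work is [1] and its sequel [2]. The sequel adds a negative shift that [1] omits, but it keeps constant weights, so Proposition 2(b) applies to it too. We know of no earlier counterexample to either formula.

Our tools are standard. Exact profiles were computed by Balle and Wang [6] for Gaussian noise and by Vinterbo [7] for symmetric log-concave noise. Recycled noise is not log-concave, so we argue directly. Our composition proof is the dominating-pair induction of Zhu, Dong and Wang [8]; see also [9]. Repeating a mechanism until its output is accepted was studied in [11], [12], and an inflation of $\delta$ by an inverse stopping probability already appears in [11]. The sign-change step in Appendix C is the classical argument for Chebyshev's integral inequality.

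## 3. Budget Recycling Differential Privacy

### 3.1. Mechanism Overview

Fix a kernel density $f$ on $\mathbb R^d$, a window $S=\{x:\|x\|\le\theta\}$ with $\theta>0$, and a rate $q\in[0,1)$. The mechanism draws $N\sim f$. If $N\notin S$, it starts again with probability $q$. Otherwise it releases the true answer plus $N$. Set

$$L=-\log(1-q),\qquad w=1-q+q\mathbf 1_S,\qquad p=\Pr(N\in S),\qquad c=\mathbb E\,w(N)=1-q+qp .$$

### 3.2. Noise Distribution

**Proposition 1** (also in [1]). *The released noise has density $g=wf/c$.*

*Proof.* A round releases noise in a set $E$ with probability $\int_E wf$, and restarts with probability $1-c$. The law $G$ of the released noise thus satisfies $G(E)=\int_E wf+(1-c)G(E)$. Since $c>0$, the claim follows. ∎

## 4. Privacy Leakage Analysis

### 4.1. The Privacy Loss Distribution

Fix a shift $t$ and define

$$z(x)=\log\frac{f(x)}{f(x-t)},\qquad J(x)=\mathbf 1_S(x)-\mathbf 1_S(x-t).$$

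The kernel's loss is $Z=z(N)$. Let $\Gamma$ be the loss of the pair $(g,g_t)$. We denote their laws by $f_Z$ and $f_\Gamma$, read as measures when there are atoms.

**Theorem 1 (Exact PLD).** *For every kernel, every shift and every Borel function $\varphi\ge0$,*

$$\mathbb E\,\varphi(\Gamma)=\frac1c\,\mathbb E\big[w(N)\,\varphi\big(Z+LJ(N)\big)\big]. \tag{2}$$

*Equivalently, with $\alpha_j(s)=c^{-1}\,\mathbb E[w(N)\mathbf 1\{J(N)=j\}\mid Z=s]$,*

$$f_\Gamma(\gamma)=\sum_{j=-1}^{1}\alpha_j(\gamma-jL)\,f_Z(\gamma-jL). \tag{3}$$

*Proof.* Since $w=(1-q)e^{L\mathbf 1_S}$, the density $g$ is a constant multiple of $e^{L\mathbf 1_S}f$. Hence $\log(g/g_t)=z+LJ$ wherever $g>0$. Integrating $\varphi(z+LJ)$ against $g=wf/c$ gives (2), and conditioning on $Z$ gives (3). ∎

To compare this with [1], take $d=1$, $t=\Delta$ and $S'=S+\Delta$. The weight used there is

$$W=\max\{\Pr(N\in S\setminus S'),\ \Pr(N\in S'\setminus S)\}.$$

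Theorem 1 of [1] asserts that

$$f_\Gamma(\gamma)=(1-W)f_Z(\gamma)+Wf_Z(\gamma-L). \tag{A}$$

Let $\delta_Z^T$ be the kernel's profile after $T$ compositions, and let $\delta_Z=\delta_Z^1$. Theorem 3 of [1] deduces from (A) that the profile of $T$ BR-DP releases is

$$\sum_{k=0}^T\binom Tk(1-W)^kW^{T-k}\,\delta_Z^T\big(\epsilon-(T-k)L\big). \tag{B}$$

**Proposition 2.** *Let $0<q<1$.*

*(a) If $f>0$ everywhere, then (A) is false.*

*(b) For a Gaussian kernel, there is no probability measure $\nu$ with $f_\Gamma=f_Z*\nu$.*

*(c) For a Laplace kernel and every $T\ge1$, there is an $\epsilon>0$ at which (B) is strictly smaller than the true profile.*

*Proof of (a).* Here $W>0$. By (1), both $e^{-Z}$ and $e^{-\Gamma}$ have mean $1$. But (A) gives $\mathbb E\,e^{-\Gamma}=1-W+We^{-L}=1-qW<1$. ∎

Parts (b) and (c) are proved in Appendix A.

Formula (3) shows the three errors in the derivation of (A). It omits the case $J=-1$. It computes probabilities under $f$, although the output is drawn from $g$. It also treats the event $J=1$ as independent of $Z$, although both are determined by the same noise.

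To turn Theorem 1 into a DP guarantee, we need the worst shift.

**Lemma 1.** *Let $d=1$, and let $f$ be even and nonincreasing on $[0,\infty)$. Then for all real $\epsilon$ and all $|t|\le\Delta$,*

$$H_\epsilon(g,g_t)\le\delta_\Gamma(\epsilon):=H_\epsilon(g,g_\Delta).$$

The points $\pm\theta$ and $\Delta\pm\theta$ cut the line into at most five intervals $I=(l_I,r_I)$. On each of them, $w$ and $w_\Delta$ take constant values $u_I$ and $v_I$.

**Proposition 3 (Exact profile).** *Let $f$ be positive, even and log-concave, with distribution function $F$. Take $t=\Delta$, and put $\xi_I=\sup\{x:z(x)>\epsilon+\log(v_I/u_I)\}$, with $\sup\emptyset=-\infty$. Then*

$$\delta_\Gamma(\epsilon)=\frac1c\sum_I\Big[u_IF(x)-e^\epsilon v_IF(x-\Delta)\Big]_{x=\min(l_I,\xi_I)}^{x=\min(r_I,\xi_I)}. \tag{4}$$

Both statements are proved in Appendix B.

### 4.2. Choosing the Recycling Rate

**Baseline rate.** Theorem 2 of [1] makes the following assertion:

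$$\text{if the kernel is }(\epsilon_y,\delta)\text{-DP, then BR-DP is }(\epsilon_y+L,\delta)\text{-DP.} \tag{C}$$

The argument given there also overlooks the change of measure from $f$ to $g$. The correct statement is as follows.

**Theorem 2.** *Let the kernel be $(\epsilon_y,\delta)$-DP, with $\epsilon_y\ge0$ and $0\le\delta<1$.*

*(a) For every kernel, BR-DP is $(\epsilon_y+L,\delta/c)$-DP. The term $\delta/c$ cannot be reduced in general.*

*(b) For a scalar Gaussian or Laplace kernel, the conclusion of (C) holds for all $\theta$ and $q$ if and only if*

$$(1-\delta)f(0)\le e^{\epsilon_y}f(\Delta). \tag{5}$$

*(c) A Gaussian kernel satisfies (5) whenever $\delta\le1/5$.*

The proof is in Appendix C. Thus (C) is true for every pure-DP kernel, and for Gaussian kernels at all practical values of $\delta$.

For a Laplace kernel of scale $b$, condition (5) reads $\Delta/b\le\epsilon_y-\log(1-\delta)$. Formula (4) with $q=0$ gives $\delta_Z(\epsilon)=1-e^{(\epsilon-\Delta/b)/2}$ for $0\le\epsilon\le\Delta/b$. The tightly calibrated Laplace kernel therefore has $\Delta/b=\epsilon_y-2\log(1-\delta)$. Whenever $\delta>0$, it violates (C) for some $\theta$ and $q$.

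**Optimal rate.** Algorithm 1 of [1] bisects on $q$, testing whether (B) with $T=1$ is at most $\delta$. This can exceed the budget even for a Gaussian kernel.

Take $\sigma=\Delta=1$, $\theta=4$ and the budget $(5,10^{-5})$. Then

$$W=\Phi(-3)-\Phi(-4)\approx1.318\times10^{-3},\qquad \delta_Z(\epsilon)=\Phi(\tfrac12-\epsilon)-e^\epsilon\Phi(-\tfrac12-\epsilon).$$

In particular, $\delta_Z(5)<5.8\times10^{-7}$ and $\delta_Z(3)<1.54\times10^{-3}$. At $L=2$, the tested quantity is therefore below $3\times10^{-6}$. It is continuous and nondecreasing in $q$, so with a small tolerance the algorithm returns some $L\ge2$. For every such $L$, the event $[-4,-3]$ gives

$$\delta_\Gamma(5)\ge\frac{W-e^{5-L}\big(\Phi(-4)-\Phi(-5)\big)}{c}>6.8\times10^{-4}.$$

This is more than 68 times the target, which refutes Proposition 3 of [1].

The repair is to test (4) instead. Since $w$ and $c$ are affine in $q$, the function

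$$q\mapsto\int(wf-e^\epsilon w_\Delta f_\Delta)_+-c\delta$$

is convex. The rates with $\delta_\Gamma(\epsilon)\le\delta$ therefore form an interval, which contains $0$ if the kernel is $(\epsilon,\delta)$-DP. Bisection then returns a valid rate within its tolerance of the supremum of that interval.

## 5. Composition

The following theorem replaces (B). It also covers adaptively chosen queries.

**Theorem 3 (Tight composition).** *Let $f$ be as in Lemma 1, and let $\Gamma_1,\dots,\Gamma_T$ be independent with the law (3) for $t=\Delta$. Answering $T$ adaptively chosen scalar queries of sensitivity at most $\Delta$ with BR-DP is $(\epsilon,\delta_\Gamma^T(\epsilon))$-DP, where*

$$\delta_\Gamma^T(\epsilon)=\mathbb E\,\big(1-e^{\epsilon-\Gamma_1-\dots-\Gamma_T}\big)_+ .$$

*The bound is attained by repeating a query of sensitivity $\Delta$.*

The proof is in Appendix D.

**Remark 1.** For a Gaussian kernel, put $\mu=\Delta/\sigma$. Completing the square in (2) on each interval gives, for complex $\lambda$,

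$$M(\lambda):=\mathbb E\,e^{\lambda\Gamma}=\frac{e^{\lambda(\lambda+1)\mu^2/2}}{c}\sum_I u_I\Big(\frac{u_I}{v_I}\Big)^{\lambda}\Big[\Phi\big(\tfrac x\sigma+\lambda\mu\big)\Big]_{x=l_I}^{x=r_I}.$$

The inversion formula [10, Eq. (28)] applies to any loss with a finite moment generating function. For every $s>0$ it yields

$$\delta_\Gamma^T(\epsilon)=\frac1{2\pi i}\int_{s-i\infty}^{s+i\infty}\frac{e^{-\lambda\epsilon}M(\lambda)^T}{\lambda(\lambda+1)}\,d\lambda .$$

Exact accounting thus requires a single integral, in which $T$ appears only as an exponent.

## 6. Limitations and Future Work

We have proved corrected forms of Theorems 1–3 of [1]. The original statements are false, and the finite sum (B) is not recovered. Lemma 1, Proposition 3 and Theorem 3 concern scalar queries with symmetric unimodal kernels. Finding the worst shift for a general window in higher dimensions is left open here.

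We have not examined the subsampling results of [1] or rerun its experiments. The numerical results that rely on (A) or (B) need to be recomputed, and we make no claim about their outcome.

## 7. Conclusion

The privacy loss of BR-DP is $z+LJ$, evaluated at noise drawn from $wf/c$. This description has a three-line proof and leads to valid calibration and tight composition. The constant-weight mixture asserted in [1] is neither equal to this law nor, in general, a safe substitute for it.

## References

[1] B. Jiang, J. Du, S. Sharma and Q. Yan, "Budget recycling differential privacy," *IEEE Symposium on Security and Privacy*, 2024. arXiv:2403.11445.

[2] B. Jiang, W. Zhang, D. Lu, J. Du, S. Sharma and Q. Yan, "Meeting utility constraints in differential privacy: A privacy-boosting approach," arXiv:2412.10612, 2024.

[3] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

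[4] D. Sommer, S. Meiser and E. Mohammadi, "Privacy loss classes: The central limit theorem in differential privacy," *PoPETs*, 2019.

[5] T. Steinke, "Composition of differential privacy & privacy amplification by subsampling," arXiv:2210.00597, 2022.

[6] B. Balle and Y.-X. Wang, "Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising," *ICML*, 2018.

[7] S. A. Vinterbo, "Differential privacy for symmetric log-concave mechanisms," arXiv:2202.11393, 2022.

[8] Y. Zhu, J. Dong and Y.-X. Wang, "Optimal accounting of differential privacy via characteristic function," *AISTATS*, 2022. arXiv:2106.08567.

[9] J. Dong, A. Roth and W. J. Su, "Gaussian differential privacy," *Journal of the Royal Statistical Society, Series B*, 2022.

[10] W. Alghamdi, S. Asoodeh, F. P. Calmon, J. F. Gomez, O. Kosut, L. Sankar and F. Wei, "The saddle-point accountant for differential privacy," arXiv:2208.09595, 2022.

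[11] J. Liu and K. Talwar, "Private selection from private candidates," *STOC*, 2019.

[12] N. Papernot and T. Steinke, "Hyperparameter tuning with Rényi differential privacy," *ICLR*, 2022. arXiv:2110.03620.

[13] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 34, 1973.

## Appendix A. Proof of Proposition 2(b) and (c)

**(b)** The function $z$ is affine and nonconstant, so $Z$ is Gaussian. Outside $[-\theta,\theta+\Delta]$ we have $J=0$ and $w=1-q$. On that interval, $z$ and $z+LJ$ are bounded. By (2), $f_\Gamma=\frac{1-q}{c}f_Z$ on a half-line.

The convolution of a Gaussian density with a probability measure is real analytic. If $f_\Gamma=f_Z*\nu$, it follows that $f_Z*\nu=\frac{1-q}{c}f_Z$ on the whole line. Integrating gives $c=1-q$, which contradicts $qp>0$.

**(c)** Let $b$ be the scale and put $\eta=\Delta/b$. Then $z\le\eta$, with equality exactly on $(-\infty,0]$.

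The intervals $A=S\setminus S'$ and $S'\setminus S$ have equal length. The first lies inside $S$ and the second outside, so $W=\Pr(N\in A)$. The left endpoint of $A$ is $-\theta$, and its right endpoint is at most $\theta$. By symmetry,

$$m:=\Pr(N\in A,\ N\le0)\ge W/2.$$

Both the true law and the law (A) are supported in $(-\infty,\eta+L]$. By (2), the true law has mass $m/c$ at $\eta+L$. The law (A) has mass $W/2$ there.

For any random variable $V\le v$, dominated convergence gives

$$s^{-1}\,\mathbb E(1-e^{v-s-V})_+\to\Pr(V=v)\qquad(s\downarrow0).$$

Apply this with $v=T(\eta+L)$ to the sum of $T$ independent copies of each law. At $\epsilon=v-s$, the two expectations are the true profile for a repeated query and the expression (B). Their ratio tends to

$$\Big(\frac{2m}{cW}\Big)^T\ge c^{-T}>1. \qquad∎$$

## Appendix B. Proofs of Lemma 1 and Proposition 3

**Lemma 1.** The density $g$ is even and nonincreasing on $[0,\infty)$. By reflection, we may assume $0\le t\le\Delta$.

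First let $\epsilon\ge0$. If $g(x)>e^\epsilon g(x-t)$, then $|x|<|x-t|$. This forces $x<t$, and so $g(x-\Delta)\le g(x-t)$. Hence

$$(g-e^\epsilon g_t)_+\le(g-e^\epsilon g_\Delta)_+$$

pointwise, and we integrate.

For $\epsilon<0$, use $y_+=y+(-y)_+$ and reflection to get

$$H_\epsilon(g,g_t)=1-e^\epsilon+e^\epsilon H_{-\epsilon}(g,g_t).$$

The first case now applies. ∎

**Proposition 3.** Log-concavity makes $z$ nonincreasing. On $I$ we have

$$c\,(g-e^\epsilon g_\Delta)=u_If-e^\epsilon v_If_\Delta.$$

This is positive to the left of $\xi_I$ and nonpositive to the right. Integrating over $I\cap(-\infty,\xi_I)$ and summing gives (4). ∎

## Appendix C. Proof of Theorem 2

**(a)** Fix a shift $t$ arising from neighboring datasets, and let $h=(1-e^{\epsilon_y-z})_+$. Then $\mathbb E\,h(N)\le\delta$. Since $e^Lw_t\ge1\ge w$,

$$wf-e^{\epsilon_y+L}w_tf_t\le w\,(f-e^{\epsilon_y}f_t).$$

Take positive parts and integrate to obtain

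$$H_{\epsilon_y+L}(g,g_t)\le\frac1c\,\mathbb E[w(N)h(N)]\le\frac\delta c. \tag{6}$$

For sharpness, let $\epsilon_y,\delta,q>0$ and $0<\rho<\min(\theta,\Delta/2)$. Let $f$ be the mixture of the Laplace density of scale $\Delta/\epsilon_y$, with weight $1-\delta$, and the uniform density on $[-\rho,\rho]$, with weight $\delta$. This kernel is $(\epsilon_y,\delta)$-DP, and its constant $c<1$ does not depend on $\rho$.

The event $[-\rho,\rho]$ has mass at least $\delta/c$ under $g$, and mass $O(\rho)$ under $g_\Delta$. The left side of (6) for $t=\Delta$ therefore tends to $\delta/c>\delta$ as $\rho\to0$.

**(b), sufficiency.** By Lemma 1, we may take $t=\Delta$. For $x\ge0$, put

$$\psi(x)=\tfrac12\big(h(x)+h(-x)\big)-\delta.$$

Then $\mathbb E\,\psi(|N|)\le0$, and (5) says that $\psi(0)\le0$. For the two kernels, $\psi$ has the following shape.

- **Laplace.** The function $h$ is constant on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. So $\psi$ is nonincreasing.
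- **Gaussian.** Here $h(x)=(1-ke^{\beta x})_+$ with $k,\beta>0$. As long as $h(x)>0$, we have $\psi(x)=1-\delta-k\cosh\beta x$, which decreases. From then on, $\psi(x)=\frac12h(-x)-\delta$, which is nondecreasing.

In either case, $\psi\le0$ everywhere, or $\psi$ changes sign once, from nonpositive to positive, at some point $x_0$.

In the first case, $\mathbb E[w(N)\psi(|N|)]\le0$ is immediate. In the second, $(w(x)-w(x_0))\psi(x)\le0$ for $x\ge0$, because $w$ is nonincreasing there. Since $w$ is also even,

$$\mathbb E[w(N)\psi(|N|)]\le w(x_0)\,\mathbb E\,\psi(|N|)\le0.$$

By symmetry, the left side equals $\mathbb E[w(N)h(N)]-c\delta$. The first inequality in (6) now gives the conclusion of (C).

**(b), necessity.** Take $\theta<\Delta/2$, so that $S$ and $S'$ are disjoint. Applied to the event $S$, the conclusion of (C) gives

$$\int_Sf-e^{\epsilon_y}\int_Sf_\Delta\le c\,\delta.$$

Let $q\to1$, so that $c\to\int_Sf$. Then divide by $2\theta$ and let $\theta\to0$. The result is $f(0)-e^{\epsilon_y}f(\Delta)\le\delta f(0)$, which is (5).

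**(c)** Put $\mu=\Delta/\sigma$, and suppose that (5) fails. This means $k=e^{\epsilon_y-\mu^2/2}<1-\delta$. Define $\mu_0\ge0$ by $e^{-\mu_0^2/2}=1-\delta$. Then $\mu>\mu_0\ge\sqrt{2\delta}$.

The function $R(x)=e^{x^2/2}\Phi(-x)=\int_0^\infty e^{-xs}\Phi'(s)\,ds$ is decreasing. The kernel's guarantee on the event $(-\infty,0]$ gives

$$\tfrac12-\delta\le e^{\epsilon_y}\Phi(-\mu)=kR(\mu)<(1-\delta)R(\mu_0)=\Phi(-\mu_0).$$

On the other hand,

$$\Phi(-\mu_0)\le\tfrac12-\mu_0\Phi'(\mu_0)\le\tfrac12-(1-\delta)\sqrt{\delta/\pi}.$$

Together these force $\delta>0$ and $\pi\delta>(1-\delta)^2$. This is impossible for $\delta\le1/5$, since $\pi/5<16/25$. ∎

**Remark 2.** For $\delta\le1/5$, statement (C) also holds for isotropic Gaussian kernels on $\mathbb R^d$, with any norm ball $S$. For each shift $t\ne0$, the function $h$ depends only on the coordinate $U$ of $N$ along $t$. Marginals of log-concave functions are log-concave [13], so $\Pr(N\in S\mid U=x)$ is log-concave in $x$. It is also even, and hence nonincreasing in $|x|$. The proofs of (c) and of sufficiency then apply to $U$, with $\|t\|_2$ in place of $\Delta$ and $\mathbb E[w(N)\mid U=x]$ in place of $w(x)$.

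## Appendix D. Proof of Theorem 3

Fix neighboring datasets and the analyst's random choices. We show by induction on $T$ that the transcript densities satisfy $H_\epsilon\le\delta_\Gamma^T(\epsilon)$ for all real $\epsilon$. We use the convention $H_{-\infty}=\delta_\Gamma^T(-\infty)=1$. The case $T=1$ is Lemma 1.

After a translation, the first output has densities $g$ and $g_t$ on the two datasets, with $|t|\le\Delta$. Let $\ell=\log(g/g_t)$. Given the first output $x$, let $P_x$ and $P'_x$ be the densities of the remaining outputs. The divergence of the full transcripts is

$$\begin{aligned}
\int g(x)\,H_{\epsilon-\ell(x)}(P_x,P'_x)\,dx
&\le\int g(x)\,\delta_\Gamma^{T-1}\big(\epsilon-\ell(x)\big)\,dx\\
&=\mathbb E\,H_{\epsilon-\Gamma_2-\dots-\Gamma_T}(g,g_t)\\
&\le\mathbb E\,H_{\epsilon-\Gamma_2-\dots-\Gamma_T}(g,g_\Delta)=\delta_\Gamma^T(\epsilon).
\end{aligned}$$

The three lines use the induction hypothesis, Tonelli's theorem and Lemma 1, in that order. If every query has shift $\Delta$, the transcript's loss is exactly $\Gamma_1+\dots+\Gamma_T$, so equality holds. ∎
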